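\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,tcolorbox,algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lin}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Low Conflict Is Enough: A Short Convergence Proof\\
for Adaptive Data Mixing with PiKE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one model is trained on several tasks, the share of each task in a batch can be
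chosen anew at every step. Li, Deng, Zhong, Razaviyayn and Mirrokni proposed such a rule,
Conceptual PiKE. Their main theorem says that it brings the expected squared gradient norm
of every task below $\delta$ in $O(1/\delta^2)$ iterations, given one bound on the conflict
and another on the alignment of the task gradients. We observe that, at the stepsizes in
that theorem, alignment can only improve the one-step bound. This leads to a three-step
proof with the same constants and with no alignment estimate, optimality lemma, or argument
by contradiction. The proof accounts for integer batch sizes and bounds the expectation of
the largest squared task gradient. As in the original argument, the smoothness constant is
that of the total loss. An example shows that the theorem is false with the per-task
constant.
\end{abstract}

\section{Introduction}

Large models are pretrained on mixtures of languages and domains, and the mixture affects
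how well they learn~\cite{doremi}. If each domain is viewed as a task, choosing a mixture
amounts to choosing a convex combination of task gradients. An adaptive choice biases the
update, so the usual guarantee for stochastic gradient descent (SGD) does not apply.

Li et al.~\cite{pike} analyze one such choice, Conceptual PiKE. Their convergence theorem
\cite[Theorem~3.5]{pike} shows that all task gradients become small together. Its proof,
the only one we know, has three parts. A descent bound estimates the first-order term by a
conflict hypothesis, and the second-order term by an alignment hypothesis and the
Cauchy--Schwarz inequality (Theorem~H.3). The KKT conditions identify the weights that
minimize this bound (Lemma~H.2). An argument by contradiction then counts the iterations
(Theorem~H.5). We ask:

\begin{center}
\emph{Does convergence follow \textbf{directly} from \textbf{low conflict alone},
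with the \textbf{same constants}?}
\end{center}

It does. The result is Theorem~\ref{thm:main}, and its entire proof is
Appendix~\ref{app:main}. The other derivations are supplements on which that proof does
not depend. Appendix~\ref{app:related} covers earlier work and the origin of the ideas
we use.

\begin{tcolorbox}[colback=white,title=\textbf{Key Features of the Proof}]
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Bounds each inner product of task gradients once, from below. The alignment
hypothesis and the estimates built on it disappear.
\item Replaces the KKT analysis by a comparison of points on a parabola, which also covers
the rounding of batch sizes.
\item Sums a single inequality, valid on every trajectory, and so bounds
$\E\max_k\|\nabla\cL_k\|^2$ rather than only $\max_k\E\|\nabla\cL_k\|^2$.
\end{enumerate}
\end{tcolorbox}

\paragraph{Problem Definition and Notations}
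There are $K\ge2$ tasks. Task $k$ has data distribution $\cD_k$ and loss
$\cL_k(\theta)=\E_{x\sim\cD_k}\ell_k(\theta;x)$, where $\theta\in\R^d$. The objective is
$\cL=\sum_k\cL_k$. A \emph{Mix} batch of size $b$ consists of $b_k$ fresh independent
samples $x_{k,n}\sim\cD_k$ from each task, with $\sum_kb_k=b$. The SGD update is
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta g_t,\qquad
g_t=\frac1b\sum_{k=1}^K\sum_{n=1}^{b_k}\nabla\ell_k(\theta_t;x_{k,n}).
\end{equation}
At step $t$ we write $\E_t$ for expectation given the past, and
\[
v_k=\nabla\cL_k(\theta_t),\qquad a_k=\|v_k\|^2,\qquad M_t=\max_ka_k,\qquad p_k=b_k/b .
\]
Sums over $j\ne k$ run over ordered pairs. A function $f$ is $L$-smooth if $\nabla f$ is
$L$-Lipschitz. The only outside fact we use is that such a function satisfies
$f(\theta+h)\le f(\theta)+\lin{\nabla f(\theta),h}+\frac L2\|h\|^2$.

\section{Main Building Blocks for the Proof}

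Each step of the proof rests on one observation.

\subsection*{Building Block \#1: Aligned Gradients Only Help}

Let $m=\sum_kp_kv_k$ be the mean of $g_t$. Apart from noise, smoothness bounds the change
in $\cL$ by $-\eta\lin{\nabla\cL,m}+\frac{L\eta^2}{2}\|m\|^2$. To treat these two terms
separately, one needs both a lower and an upper bound on $\lin{v_j,v_k}$. In their sum,
however, a pair of distinct tasks contributes
\[
-\eta\,(p_j+p_k-L\eta\,p_jp_k)\,\lin{v_j,v_k},
\]
and the factor in parentheses is nonnegative when $L\eta\le1$. The lower bound therefore
suffices.

\subsection*{Building Block \#2: Each Weight Can Be Compared with 0 and 1}

Convergence does not require the batch to minimize the descent bound. The batch need only
do as well as one drawn entirely from the task with the largest gradient. PiKE places each
share $p_k$ at the admissible point nearest the vertex of a parabola. Since $0$ and $1$
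are admissible, this comparison can be made one task at a time, even after rounding.

\subsection*{Building Block \#3: An Affine Bound Can Be Averaged Directly}

The proof in~\cite{pike} supposes that $\max_k\E a_k>\delta$ and then uses $M_t\ge\delta$
on each trajectory, which does not follow. No such supposition is needed. The descent
bound is a decreasing affine function of $M_t$, and the stepsize condition says exactly
that its value at $\delta$ is at most $-\eta\beta\delta/2$. Affine functions commute with
expectations and with averages over time.

\section{Method and Guarantees}

\subsection{Conceptual PiKE: Convergence Without Alignment}

We recall the conflict condition and the algorithm of~\cite{pike}.

\begin{definition}
Let $c\ge0$. The gradients at $\theta_t$ are \emph{$c$-conflicted} if
$\lin{v_j,v_k}\ge-c\,(a_j+a_k)$ whenever $j\ne k$.
\end{definition}

\begin{assumption}\label{as:main}
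The total loss $\cL$ is $L$-smooth with $L>0$, and $\Delta=\cL(\theta_0)-\inf\cL$ is
finite. For all $k$ and $\theta$, and $x\sim\cD_k$,
\[
\E\,\nabla\ell_k(\theta;x)=\nabla\cL_k(\theta),\qquad
\E\,\|\nabla\ell_k(\theta;x)-\nabla\cL_k(\theta)\|^2\le\sigma_k^2 .
\]
We put $\sigma_{\max}=\max_k\sigma_k$.
\end{assumption}

\begin{algorithm}[ht]
\caption{Conceptual PiKE with SGD \cite[Algorithm~2]{pike}}\label{alg:pike}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0$, batch size $b$, stepsize $\eta$, constants
$\beta,\gamma,L,\sigma_1,\dots,\sigma_K$
\FOR{$t=0,1,\dots$}
\STATE $\lambda_k\gets-\eta\beta a_k+\frac{L\eta^2}{2b}\sigma_k^2$ and
$\kappa_k\gets L\eta^2\gamma a_k$
\STATE $w_k\gets\max\{0,-(\lambda_k+\mu)/\kappa_k\}$, with $\mu$ such that $\sum_kw_k=1$
\STATE Round $(bw_1,\dots,bw_K)$ to $(b_1,\dots,b_K)$ and take the step~\eqref{eq:sgd}
\ENDFOR
\end{algorithmic}
\end{algorithm}

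Line~4 makes $w_k$ a minimizer over $u\ge0$ of
\begin{equation}\label{eq:q}
q_k(u)=(\lambda_k+\mu)u+\tfrac12\kappa_ku^2,
\end{equation}
and this is how we read it when $\kappa_k=0$. As in~\cite{pike}, the $a_k$ are known
exactly and each step uses a Mix batch of total size $b$. In line~5 we round to nearest
integers. The proof applies equally to the idealization $p_k=w_k$ analyzed in~\cite{pike}.
Appendix~\ref{app:round} extends it to largest-remainder rounding, for which the total is
automatically $b$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold, and let $\delta>0$, $0<\beta\le1$ and $\gamma\ge1$. Run
Algorithm~\ref{alg:pike} with
\begin{equation}\label{eq:step}
0<\eta\le\frac{\beta\delta}{L\sigma_{\max}^2/b+L\gamma\delta},
\end{equation}
and let $N$ be a positive integer with $N\ge T:=2\Delta/(\eta\beta\delta)$. Suppose that,
almost surely, at each step $t<N$ the gradients are $c$-conflicted and
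\begin{equation}\label{eq:batch}
c\,\bigl(1+(K-2)p_k\bigr)\le(1-\beta)\,p_k\qquad\text{for all }k .
\end{equation}
Then
\begin{equation}\label{eq:goal}
\frac1N\sum_{t=0}^{N-1}\E\Bigl[\max_k\|\nabla\cL_k(\theta_t)\|^2\Bigr]\le\delta .
\end{equation}
In particular, some iterate $\bar\theta=\theta_t$ with $t\le T$ has
$\E\|\nabla\cL_k(\bar\theta)\|^2\le\delta$ for every $k$. If equality holds
in~\eqref{eq:step}, then
\[
T=\frac{2L\Delta\,(\sigma_{\max}^2/b+\gamma\delta)}{\beta^2\delta^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}\label{rem:compare}
This contains \cite[Theorem~3.5]{pike}, with $L$ read as explained in
Section~\ref{sec:L}. That theorem takes
$\beta=\min_k\bigl(1-c(K-2+b/b_k)\bigr)>0$, which gives~\eqref{eq:batch} after
multiplication by $p_k$. It also assumes \emph{$\bar c$-alignment}, that is,
$\lin{v_j,v_k}\le\bar c\,\|v_j\|\|v_k\|$ for $j\ne k$ with $\bar c\ge0$, and takes
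$\gamma=1+\bar c(K-1)\ge1$. Theorem~\ref{thm:main} allows this $\gamma$. It also allows
$\gamma=1$ however aligned the gradients are, which lowers the $1/\delta$ term of $T$ by
a factor of $K$ when $\bar c=1$.
\end{remark}

For $c>0$, condition~\eqref{eq:batch} requires every task to appear in every batch, which
the algorithm does not ensure. Changing one line of the proof removes this requirement
(Appendix~\ref{app:cor}).

\begin{corollary}\label{cor:free}
Let Assumption~\ref{as:main} hold, let $\delta>0$, and let $\beta_0=1-2c(K-1)>0$. Run
Algorithm~\ref{alg:pike} with inputs $\beta=\gamma=1$ and
$0<\eta\le\beta_0\delta/(L\sigma_{\max}^2/b+L\delta)$. If the gradients at the iterates
are almost surely $c$-conflicted, then~\eqref{eq:goal} holds for every positive integer
$N\ge2\Delta/(\eta\beta_0\delta)$.
\end{corollary}

Summing~\eqref{eq:batch} over $k$ shows that any $\beta$ allowed in
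Theorem~\ref{thm:main} is at most $\beta_0$, so the iteration bound is no worse.

\subsection{The Smoothness Constant: Total Loss Versus Single Tasks}\label{sec:L}

Assumption~3.3 of~\cite{pike} introduces $L$ as a smoothness constant of each $\cL_k$,
while the proof of Theorem~H.3 there uses it for the sum $\cL$.
Assumption~\ref{as:main} follows the proof. If one knows only that each task is
$L$-smooth, Theorem~\ref{thm:main} applies with $KL$ in place of $L$. A factor of order
$K$ cannot be avoided.

\begin{proposition}\label{prop:L}
Let $K\ge5$ and $1\le L<K/4$. There are nonnegative $1$-smooth losses
$\cL_1,\dots,\cL_K$ with unbiased stochastic gradients of variance at most
$\sigma_{\max}^2$, and a run of Algorithm~\ref{alg:pike} with $\beta=\gamma=1$ and
equality in~\eqref{eq:step}, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item at every step the task gradients are pairwise orthogonal and every $b_k$ equals $1$;
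\item no random point $\bar\theta$ satisfies $\E\|\nabla\cL_k(\bar\theta)\|^2\le\delta$
for all $k$.
\end{enumerate}
\end{proposition}

By (i), the run meets the hypotheses of \cite[Theorem~3.5]{pike} in their per-task reading,
with $c=\bar c=0$. By (ii), the conclusion fails. The construction is in
Appendix~\ref{app:L}.

\section{Conclusion}

Keeping the first- and second-order terms together reduces the analysis of Conceptual PiKE
to one estimate on inner products, one comparison on parabolas, and one telescoping sum. It
also shows that only conflict, and not alignment, has to be controlled. Like the original
theorem, ours is limited to SGD with exact gradient norms. It does not cover the practical
version of PiKE, which updates its weights periodically from noisy estimates.

\appendix

\section{Related Work}\label{app:related}

\textbf{Data Mixing and Multitask Optimization.}
The closest work is~\cite{pike}. The algorithm, the conflict condition, the form of the
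descent bound and the iteration count are due to its authors. So is the plan of comparing
with a single-task batch and telescoping, which we keep. The constant $1-2c(K-1)$ appears
in their Lemma~H.1, which compares $\|\nabla\cL\|^2$ with $\sum_k\|\nabla\cL_k\|^2$.
Patapati and Noronha~\cite{coloring} use a similar inequality to schedule groups of
compatible tasks. Das et al.~\cite{das} study convergence for a different, bilevel
formulation of data mixing.

\medskip\noindent
\textbf{Stochastic and Greedy Optimization.}
Using $L\eta\le1$ to merge the two terms of the smoothness bound is standard for biased
SGD; see Ajalloeian and Stich~\cite{biased}. Our addition is to do this pair by pair, where
it fixes the sign of every cross term and removes the alignment hypothesis. Step~2 below is
an instance of Everett's observation~\cite{everett} that a multiplier certifies optimality
over arbitrary sets, including discrete ones. Measuring progress by the largest gradient is
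the idea of the Gauss--Southwell rule~\cite{nutini}. Averaging expected squared gradient
norms over the iterates follows Ghadimi and Lan~\cite{gl}. No result from these papers is
assumed below.

\section{Derivations and Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $t<N$. Put $D_t=\E_t\cL(\theta_{t+1})-\cL(\theta_t)$ and $r_j=1-\frac12L\eta p_j$.
By~\eqref{eq:step}, $L\eta\le\beta/\gamma\le1$, so $0\le r_j\le1$.

\paragraph{Step 1: the descent bound.}
Given the past, $g_t$ has mean $m=\sum_kp_kv_k$ and variance at most
$\frac1b\sum_kp_k\sigma_k^2$. Since $\nabla\cL(\theta_t)-\frac12L\eta m=\sum_jr_jv_j$,
smoothness gives
\[
D_t\le-\eta\sum_{j,k}r_jp_k\lin{v_j,v_k}+\frac{L\eta^2}{2b}\sum_kp_k\sigma_k^2 .
\]
Apply the conflict condition to the terms with $j\ne k$, using $0\le r_j\le1$:
\begin{equation}\label{eq:gram}
\sum_{j,k}r_jp_k\lin{v_j,v_k}
\;\ge\;\sum_kr_kp_ka_k-c\sum_{j\ne k}p_k(a_j+a_k)
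\;\ge\;\sum_k\bigl(\beta-\tfrac12L\eta p_k\bigr)p_ka_k .
\end{equation}
The second inequality is~\eqref{eq:batch}, because $a_k$ has total coefficient
$(1-p_k)+(K-1)p_k=1+(K-2)p_k$ in the sum over $j\ne k$. As $\gamma\ge1$, we obtain
\begin{equation}\label{eq:descent}
D_t\le Q(p):=\sum_k\bigl(\lambda_kp_k+\tfrac12\kappa_kp_k^2\bigr).
\end{equation}

\paragraph{Step 2: comparison with one task.}
Among the points $0,\frac1b,\frac2b,\dots$ (or all $u\ge0$, without rounding), $p_k$ is
nearest to the vertex of the parabola $q_k$ in~\eqref{eq:q}. Hence
$q_k(p_k)\le\min\{q_k(0),q_k(1)\}$. This also holds if $\kappa_k=0$, since then either
$q_k\equiv0$, or $q_k$ is increasing and $p_k=0$. Choose $i$ with $a_i=M_t$. Since
$\sum_kp_k=1$ and $q_k(0)=0$,
\begin{equation}\label{eq:vertex}
Q(p)=\sum_kq_k(p_k)-\mu\;\le\;q_i(1)-\mu=\lambda_i+\tfrac12\kappa_i .
\end{equation}

\paragraph{Step 3: summation.}
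Let $A=\eta\beta-\frac12L\eta^2\gamma>0$. By \eqref{eq:descent} and \eqref{eq:vertex},
\[
D_t\;\le\;-AM_t+\frac{L\eta^2\sigma_{\max}^2}{2b}
\;\le\;-A(M_t-\delta)-\frac{\eta\beta\delta}{2},
\]
where the last inequality is a rearrangement of~\eqref{eq:step}. Take expectations, which
are finite by induction because $\cL$ is bounded below, and sum over $t<N$. Since
$\sum_{t<N}\E D_t\ge-\Delta$,
\[
A\sum_{t<N}(\E M_t-\delta)\;\le\;\Delta-\frac{N\eta\beta\delta}{2}\;\le\;0 .
\]
This is~\eqref{eq:goal}. The least admissible $N$ has $N-1\le T$, so $\E M_t\le\delta$ for
some $t\le T$. Substituting the largest $\eta$ gives the stated value of $T$. \qed

\subsection{Two Variations on Step 1}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Here $L\eta\le\beta_0\le1$, so the first inequality in~\eqref{eq:gram} still holds. In
place of~\eqref{eq:batch}, use
\[
c\sum_{j\ne k}p_k(a_j+a_k)\le2c(K-1)M_t=(1-\beta_0)M_t .
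\]
With inputs $\beta=\gamma=1$ this gives $D_t\le Q(p)+\eta(1-\beta_0)M_t$.
By~\eqref{eq:vertex},
$D_t\le-(\eta\beta_0-\frac12L\eta^2)M_t+L\eta^2\sigma_{\max}^2/(2b)$. Step~3 now applies
with $(\beta_0,1)$ in place of $(\beta,\gamma)$.
\end{proof}

\begin{remark}
Inequality~\eqref{eq:descent} is the one-step bound of \cite[Theorem~3.4]{pike}, which is
stated there for every $\eta>0$ under $\bar c$-alignment. Convergence does not need the
larger stepsizes, but Step~1 covers them too. For any batch and $j\ne k$, conflict and
alignment give
\[
r_jp_k\lin{v_j,v_k}\ge-c\,p_k(a_j+a_k)-\tfrac14L\eta\bar c\,(p_j^2a_j+p_k^2a_k).
\]
The new terms lower~\eqref{eq:gram} by $\frac12L\eta\bar c(K-1)\sum_kp_k^2a_k$ in total.
Under~\eqref{eq:batch}, this yields~\eqref{eq:descent} with $\gamma=1+\bar c(K-1)$.
\end{remark}

\subsection{Largest-Remainder Rounding}\label{app:round}

This rule rounds every $bw_k$ down and then gives the remaining samples, one each, to the
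tasks with the largest fractional parts. Rounding enters our proofs only
through~\eqref{eq:vertex}, so it suffices to check that inequality.

The errors $\varepsilon_k=b_k-bw_k$ lie in $(-1,1)$, sum to zero, and differ pairwise by
at most $1$. Also $b_k=0$ when $w_k=0$. As $w_k$ minimizes $q_k$ on $[0,\infty)$, we have
$q_k(u)\ge q_k(w_k)+\frac12\kappa_k(u-w_k)^2$ for $u\ge0$, with equality at $u=p_k$. Let
$a_i=M_t$, $n=\sum_{k:\,k\ne i}b_k$ and $h=n+2\varepsilon_i$. Take $u=1$ for $k=i$ and
$u=0$ otherwise, and sum over $k$:
\[
2b^2\bigl(Q(p)-\lambda_i-\tfrac12\kappa_i\bigr)
\le\sum_{k:\,k\ne i}b_k\bigl[\kappa_k(2\varepsilon_k-b_k)-\kappa_ih\bigr].
\]
Consider a term with $b_k\ge1$. Then $2\varepsilon_k-b_k\le2\varepsilon_i+1\le h$.
Moreover $h\ge0$. This is clear if $n\ge2$. If $n=1$, tasks other than $i$ and $k$ get no
samples and have nonpositive errors, so $-\varepsilon_i\le\varepsilon_k\le\varepsilon_i+1$,
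and again $h\ge0$. Since $0\le\kappa_k\le\kappa_i$, the term is nonpositive. This
proves~\eqref{eq:vertex}. \qed

\subsection{Proof of Proposition~\ref{prop:L}}\label{app:L}

Let $u_k=Ke_k-(1,\dots,1)\in\R^K$, where $e_k$ is the $k$th standard basis vector. Then
$\sum_ku_k=0$, $\|u_k\|^2=K(K-1)$, and $\lin{u_j,u_k}=-K$ for $j\ne k$. Set $b=K$ and
$\eta=1/(2L)$. A data point is a sign $s\in\{\pm1\}$ with mean $1-\eta$. The variable
$\xi(s)=K(1-\eta-s)/\eta$ has mean zero and variance $K^2(4L-1)$. For
$\theta=(z,y)\in\R^K\times\R^K$, define
\[
\ell_k(\theta;s)=\tfrac12\|z\|^2+\tfrac12\|y-u_k\|^2-\tfrac2\pi\,\xi(s)\cos(\pi z_k/2).
\]
Then $\cL_k=\frac12\|z\|^2+\frac12\|y-u_k\|^2$ is nonnegative and $1$-smooth. The gradient
noise is $\xi(s)\sin(\pi z_k/2)$ in the coordinate $z_k$ and zero elsewhere, so we may take
$\sigma_k^2=K^2(4L-1)$. With $\delta=\sigma_{\max}^2/b=K(4L-1)$ and $\beta=\gamma=1$,
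equality holds in~\eqref{eq:step}.

Start in the set $S=\{\pm1\}^K\times\{0\}$. On $S$ the task gradients $(z,-u_k)$ are
pairwise orthogonal and all have squared norm $K^2$, so $w_k=1/K$ and $b_k=1$. If task $k$
draws $s_k$, the update leaves $y=0$ and sends $z_k$ to
\[
z_k-\eta\bigl(z_k+\xi(s_k)z_k/K\bigr)=s_kz_k .
\]
The iterates thus stay in $S$, which proves (i). At every point $\theta$,
\[
\frac1K\sum_k\|\nabla\cL_k(\theta)\|^2=\|\theta\|^2+K(K-1)>K(4L-1)=\delta ,
\]
which proves (ii). \qed

\end{document}
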